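# THE PRICE OF ATTACHING SIGNS TO EQUIVARIANT Z-VALUE FALSE DISCOVERY RATE PROCEDURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For independent z-values $z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, we ask whether a procedure that controls the false discovery rate (FDR) can be made to control the directional false discovery rate (dFDR) by attaching signs to its rejections and changing nothing else. We treat all permutation-equivariant procedures that control the FDR at level $q$ against arbitrary alternatives. One sign rule serves them all: cut the values $\Phi(z_i)$ at their largest spacing, and declare those on the left negative and those on the right positive. If $x=q(\log m)^{1/4}\le1$, the resulting dFDR is at most $Cx\log^{5/2}(e/x)$ for every fixed mean vector. The factor $(\log m)^{1/4}$ is sharp, since for some such procedure every sign rule has worst-case dFDR at least $cx$. Using the sign of $z_i$ instead can cost a factor of order $\sqrt{m/\log m}$. When the means are drawn independently from a fixed distribution that charges both closed half-lines, our rule costs nothing asymptotically, for any procedure. For fixed means, equivariance cannot be dropped.

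*Key words and phrases.* directional false discovery rate, z-values, maximal spacing, multiple testing.

## 1. Introduction

The results of a large experiment are often reduced to a list of standardized estimates, or z-values. The basic model for them is

$$z_i\sim N(\mu_i,1)\ \text{ independently},\qquad i=1,\dots,m. \tag{1.1}$$

A testing procedure returns a set $\mathcal R\subseteq[m]$ of indices for which it rejects $\mu_i=0$. Its false discovery rate (Benjamini and Hochberg, 1995) is

$$\mathrm{FDR}=\mathbb E\left[\frac{|\{i\in\mathcal R:\mu_i=0\}|}{1\vee|\mathcal R|}\right].$$

Following Tukey (1991), one would also like to report a sign $\hat s_i\in\{-1,1\}$ for each $i\in\mathcal R$. The corresponding error rate (Benjamini and Yekutieli, 2005) is

$$\mathrm{dFDR}=\mathbb E\left[\frac{|\{i\in\mathcal R:\hat s_i\ne\operatorname{sgn}(\mu_i)\}|}{1\vee|\mathcal R|}\right].$$

Any sign attached to a zero mean is an error, so $\mathrm{dFDR}\ge\mathrm{FDR}$.

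Leung (2022) pointed out that few procedures were known to control the dFDR, and that none of the FDR methods which gain power by using z-values in place of two-sided p-values was among them. He supplied one, ZDIRECT, by data masking (Lei and Fithian, 2018). Directional guarantees are now known for the BH procedure (Benjamini and Yekutieli, 2005), the adaptive procedure of Storey et al. (2004) (Leung and Tran, 2024), the knockoff filter (Barber and Candès, 2019) and conditional calibration (Fithian and Lei, 2022). For familywise error, the closest results are those of Shaffer (1980), Finner (1999) and Heller and Solari (2024) on stepwise and closed tests.

These results use the internal structure of the procedure. Broadly, a z-value with the wrong sign behaves like a conservative null, and the procedure is shown to tolerate conservative nulls. A general z-value procedure need not tolerate them. For example, BONuS (Yang et al., 2021) and AdaDetect (Marandon et al., 2024) allow learned rejection regions of any shape. We therefore ask what can be said about signs when all that is known about a procedure is its FDR guarantee.

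For a possibly randomized procedure, write

$$w_i(z)=\mathbb E\left[\frac{\mathbf 1(i\in\mathcal R)}{1\vee|\mathcal R|}\ \middle|\ z\right],\qquad\text{so that}\quad \sum_iw_i\le1.$$

**Definition 1.1.** A procedure is *$q$-valid* if, for every $S\subseteq[m]$ and all fixed values of $(z_j)_{j\notin S}$,

$$\mathbb E\Big[\sum_{i\in S}w_i(z)\Big]\le q\quad\text{when $(z_i)_{i\in S}$ are independent } N(0,1). \tag{1.2}$$

It is *equivariant* if permuting the z-values permutes the law of $\mathcal R$ in the same way.

Validity is the usual finite-sample guarantee under independence, with arbitrary alternatives. Equivariance says that the labels of the hypotheses carry no information. We assume no monotonicity, and no symmetry between positive and negative z-values.

The choice $\hat s_i=\operatorname{sgn}(z_i)$ does not work in this generality. Consider rejecting everything if $\min_iz_i>-t$, and nothing otherwise, with $t=\sqrt{2\log m}-1/2$. This procedure has FDR at most $1/\{m\Phi(-t)\}$, which tends to zero. If every $\mu_i$ equals $1/2$, it rejects everything with probability tending to one, and $\operatorname{sgn}(z_i)$ is wrong for about 31% of the rejections.

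We show that a different and equally simple rule, which we call *gap signs*, works for every valid equivariant procedure, at the smallest possible order of cost. Table 1 summarizes the results. The *price* is the order of the factor by which $q$ must be lowered, in the worst case over valid procedures, to meet a fixed small dFDR target.

| Procedures | Means | Signs | Price |
|---|---|---|---|
| equivariant | fixed, arbitrary | gap signs, or best possible | $(\log m)^{1/4}$ |
| equivariant | fixed, $\lVert\mu\rVert_\infty\le a$, with $1\le a\le\sqrt{\log m}$ | gap signs, or best possible | $\sqrt a$ |
| equivariant | fixed, arbitrary | $\operatorname{sgn}(z_i)$ | at least $\sqrt{m/\log m}$ |
| all | i.i.d. from a fixed law charging both closed half-lines | gap signs | exactly 1 in the limit |
| all | fixed, $\lVert\mu\rVert_\infty\le1$ | best possible | at least $(\log m)^{1/3}/\log\log m$ |

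Table 1. The price of attaching signs under (1.1).

Section 2 introduces gap signs and analyzes them for random means. Section 3 gives the main result, a finite-sample bound for fixed means. Section 4 contains the lower bounds, and Section 5 discusses what remains open. Proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $|\cdot|$ denotes cardinality or length as appropriate. The letters $c$ and $C$ stand for positive universal constants whose values may change. We put $u_i=\Phi(z_i)$.

## 2. Signs from the largest spacing

If $z_i\sim N(\mu,1)$, then $u_i$ has density

$$h_\mu(u)=\exp\{\mu\Phi^{-1}(u)-\mu^2/2\},\qquad 0<u<1.$$

This is nondecreasing for $\mu\ge0$ and nonincreasing for $\mu\le0$. Suppose for now, as in Stephens (2017), that

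$$\mu_1,\dots,\mu_m\ \text{ are drawn independently from a distribution } g. \tag{2.1}$$

The $u_i$ are then independent with density $f=\int h_\mu\,dg(\mu)$. Let $\pi=\inf_uf(u)$. The same data can be generated by a two-group model in which each $u_i$ is a uniform null with probability $\pi$, and otherwise has density proportional to $f-\pi$. This $\pi$ is the largest null proportion compatible with $f$ (Genovese and Wasserman, 2004). Write $\mathrm{FDR}_g$ for the FDR of a procedure in this two-group model:

$$\mathrm{FDR}_g=\mathbb E\Big[\sum_iw_i(z)\frac{\pi}{f(u_i)}\Big]. \tag{2.2}$$

A $q$-valid procedure has $\mathrm{FDR}_g\le q$, even if no mean is actually zero.

Now fix $v\in(0,1)$. Monotonicity of $h_\mu$ gives

$$P(\mu_i\ge0\mid z)\le\frac{f(v)}{f(u_i)}\ \text{ if } u_i\le v,\qquad P(\mu_i\le0\mid z)\le\frac{f(v)}{f(u_i)}\ \text{ if } u_i\ge v. \tag{2.3}$$

Comparing (2.2) with (2.3) suggests switching from negative to positive declarations where $f$ is smallest, rather than at $1/2$. The largest spacing of a sample is a classical indicator of low density (Deheuvels, 1984; Swanepoel, 1999), and we use it to locate the switch.

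**Definition 2.1** (Gap signs). The points $u_1,\dots,u_m$ cut $(0,1)$ into $m+1$ open intervals. Call the longest one the *gap*; it is almost surely unique. Put $\hat s_i=-1$ if $u_i$ lies to the left of the gap, and $\hat s_i=1$ if it lies to the right.

The rule has no tuning parameter and does not depend on the procedure. Like the Bayes-optimal signs in Leung (2022, Section 2), gap signs can disagree with $\operatorname{sgn}(z_i)$. The gap may be one of the two end intervals, in which case all declared signs are equal.

**Theorem 2.2.** *Assume (1.1) and (2.1), where $g$ is fixed and gives positive mass to both $(-\infty,0]$ and $[0,\infty)$. There is a sequence $\varepsilon_m\to0$, depending only on $g$, such that every procedure equipped with gap signs satisfies*

$$\mathrm{dFDR}\le\mathrm{FDR}_g+\varepsilon_m.$$

*In particular, $\mathrm{dFDR}\le q+\varepsilon_m$ for every $q$-valid procedure. Here the dFDR is averaged over both the means and the data.*

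The proof is in Appendix B. The theorem requires neither equivariance nor finite-sample validity. It therefore also applies to procedures, in the style of Sun and Cai (2007), whose FDR in the two-group model above is controlled only asymptotically.

## 3. Directional false discovery rate control for fixed means

From now on the means are arbitrary fixed numbers.

**Theorem 3.1** (dFDR control with gap signs). *Assume (1.1), and let*

$$A=1+\big(\lVert\mu\rVert_\infty\wedge4\sqrt{\log m}\big).$$

*Every $q$-valid equivariant procedure equipped with gap signs satisfies*

$$\mathrm{dFDR}\le5e^{-L}+Cq\,L^{5/2}\sqrt A\qquad\text{for all } L\ge1. \tag{3.1}$$

*In particular, if $m\ge3$ and $x=q(\log m)^{1/4}\le1$, then $\mathrm{dFDR}\le Cx\log^{5/2}(e/x)$ for every $\mu\in\mathbb R^m$.*

The last statement follows by taking $L=\log(e/x)$. The proof is in Appendix C. The bound needs no assumption on sparsity or on the number of rejections. For bounded means it does not depend on $m$.

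If the mean vector is random and exchangeable, equivariance is not needed. Running a valid procedure after a uniformly random relabelling makes it equivariant, and leaves the averaged dFDR unchanged.

### 3.1. Why fixed means cost more.

We give an informal outline of the proof. The guarantee (1.2) restricts a procedure only on data that could contain nulls. To use it, we must find within data generated by nonzero means a subsample that could pass for independent nulls.

Let $v$ be near the bottom of the average density of the $u_i$. A positive mean has increasing density, which contains a multiple of the uniform density on $(v,1)$. A negative mean similarly contains a multiple of the uniform density on $(0,v)$. Pooling these components gives a subsample, of size $k$ say, that is uniform on each side of $v$. By equivariance, the procedure has no labels with which to tell the two sources apart.

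One difference from a null sample remains. The number of true nulls falling on each side of $v$ is binomial, whereas in our subsample it is fixed. When $v$ is central, this difference produces a likelihood ratio of order $\sqrt k$.

To reduce it, we let the two components overlap. On the z-scale, the overlap can have width of order $1/A$. It then holds about $k/A$ points whose source is uncertain, and the likelihood ratio falls to order $\sqrt k/\sqrt{k/A}=\sqrt A$. Means much larger than $\sqrt{\log m}$ do not reach the relevant region, which explains the truncation in $A$.

Comparing a randomly permuted sample with an independent one is the theme of Diaconis and Freedman (1980) and Han and Niles-Weed (2024). We do not use their results. We need a pointwise bound on a likelihood ratio for a subsample, and we prove it directly.

## 4. Lower bounds

In this section a *sign rule* is any way of assigning signs to the rejections. It may be randomized, and it may be tailored to the procedure. The proofs are in Appendix D. The first result shows that the obstruction described in Section 3.1 cannot be avoided.

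**Theorem 4.1.** *Let $m\ge3$, $1\le a\le\sqrt{\log m}$ and $q\in(0,1)$. There is a $q$-valid equivariant procedure such that, for every sign rule,*

$$\sup_{\lVert\mu\rVert_\infty\le a}\mathrm{dFDR}\ge10^{-3}\,(1\wedge q\sqrt a).$$

The procedure rejects z-values near zero, but only if the numbers of positive and negative z-values agree too closely for many nulls to be present. Its rejections are then mostly non-null, while their signs remain uncertain.

Theorems 3.1 and 4.1 together determine the price.

**Corollary 4.2.** *Let $m\ge3$ and $1\le a\le\infty$, and suppose that $x=q\,(a\wedge\sqrt{\log m})^{1/2}\le1$. Then*

$$10^{-3}x\ \le\ \sup_{\mathcal R}\ \inf_{\hat s}\ \sup_{\lVert\mu\rVert_\infty\le a}\mathrm{dFDR}\ \le\ Cx\log^{5/2}(e/x),$$

*where $\mathcal R$ ranges over $q$-valid equivariant procedures and $\hat s$ over sign rules. Gap signs satisfy the upper bound for all these procedures.*

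The usual signs are much more costly.

**Proposition 4.3.** *There are equivariant procedures that are $C\sqrt{(\log m)/m}$-valid, and mean vectors for which their dFDR with $\hat s_i=\operatorname{sgn}(z_i)$ tends to $1$ as $m\to\infty$.*

Finally, Theorem 3.1 fails without equivariance, whatever sign rule replaces gap signs.

**Proposition 4.4.** *For all large $m$ there is a $q$-valid procedure, with $q=3(\log\log m)/(\log m)^{1/3}$, such that every sign rule has $\sup_{\lVert\mu\rVert_\infty\le1}\mathrm{dFDR}\ge0.15$.*

This procedure checks that the means within prespecified blocks look strictly ordered. A strictly ordered block contains at most one zero, but its signs may be impossible to determine.

## 5. Discussion

For independent normal z-values and no side information, an FDR guarantee against arbitrary alternatives already implies a directional guarantee, provided the signs switch at the gap and not at zero. Under (2.1), with a fixed $g$ charging both closed half-lines, the level is asymptotically unchanged. For fixed means the worst-case loss is of order $(\log m)^{1/4}$.

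Our constant in (3.1) is very large. Theorem 3.1 therefore identifies the order of the loss, but does not give a usable numerical calibration. We also do not claim that the power of $L$ is optimal. When a procedure has a direct proof of dFDR control at level $q$, that proof gives the better guarantee.

A limited amount of side information is easy to accommodate. Suppose a valid procedure is equivariant within each of $G$ groups, and gap signs are computed separately in each group. Our proof uses only (1.2), equivariance and $\sum_iw_i\le1$. It thus applies to each group conditionally on the others, and gives (3.1) multiplied by $G$. For unrestricted side information, Proposition 4.4 shows that the price is strictly larger than $(\log m)^{1/4}$. We do not know whether it is bounded by a power of $\log m$.

## Appendix A. Standard facts

**(F1)** For independent random points, not necessarily identically distributed, and disjoint sets $B_1,\dots,B_N$,

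$$P(\text{no }B_j\text{ is empty})\le\prod_j\{1-P(B_j\text{ is empty})\}.$$

This follows from negative association of occupancy counts (Dubhashi and Ranjan, 1998).

**(F2)** Integrating a log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973).

**(F3)** If $X$ is a sum of independent Bernoulli variables, then $P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

**(F4)** Every atom of the $\mathrm{Bin}(n,1/2)$ law is at most $(1+n)^{-1/2}$. The largest atom of the $\mathrm{Poi}(y)$ law is at $\lfloor y\rfloor$, and lies between $c(1+y)^{-1/2}$ and $C(1+y)^{-1/2}$.

**(F5)** The function $\phi\circ\Phi^{-1}$ is concave, so $\phi(\Phi^{-1}(u))\ge2\phi(0)\{u\wedge(1-u)\}$. Consequently $h_\mu(u)\le1/[2\{u\wedge(1-u)\}]$ for all $\mu$.

## Appendix B. Proof of Theorem 2.2

The density $f$ is positive and continuous. Either $g$ has an atom at zero, or $f$ diverges at both ends of $(0,1)$. In both cases $\pi>0$. Fix $\epsilon\in(0,1)$, and put

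$$d=\frac{\log m}{(1+2\epsilon)\pi m}.$$

There is a fixed interval of positive length on which $f\le(1+\epsilon)\pi$. It contains order $m/\log m$ disjoint cells of length $d$. Each is empty with probability at least

$$\{1-(1+\epsilon)\pi d\}^m=m^{-(1+\epsilon)/(1+2\epsilon)+o(1)}.$$

By (F1), the gap has length at least $d$ with probability $1-o(1)$.

Choose $\eta>0$ with $(1-\eta)(1+4\epsilon)>1+2\epsilon$. Any open interval of length $d$ contains one of the $O(m)$ intervals of the form $(j\eta d,\ j\eta d+(1-\eta)d)$, with $j$ an integer. If one of these lies in $\{f>(1+4\epsilon)\pi\}$, it is empty with probability at most $m^{-\gamma}$, where

$$\gamma=\frac{(1-\eta)(1+4\epsilon)}{1+2\epsilon}>1.$$

A union bound shows that, with probability $1-o(1)$, the gap contains a point $v$ with $f(v)\le(1+4\epsilon)\pi$.

On this event, (2.3) gives $P(\hat s_i\ne\operatorname{sgn}(\mu_i)\mid z)\le(1+4\epsilon)\pi/f(u_i)$ for every $i$. Using $\sum_iw_i\le1$ and (2.2), we obtain

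$$\mathrm{dFDR}\le(1+4\epsilon)\,\mathrm{FDR}_g+o(1)\le\mathr{FDR}_g+4\epsilon+o(1).$$

The $o(1)$ term depends only on $g$ and $\epsilon$. Letting $\epsilon$ decrease sufficiently slowly with $m$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

Fix $\mu$ and $L\ge1$, and write $h_i=h_{\mu_i}$. Put index $i$ in the *plus class* if $\mu_i\ge0$, and in the *minus class* otherwise. Define

$$\rho_+=\sum_{i:\mu_i\ge0}h_i,\qquad\rho_-=\sum_{i:\mu_i<0}h_i,\qquad M=\rho_+\vee\rho_-,$$

$$I(\lambda)=\{u\in(0,1):M(u)\le\lambda\},\qquad\Lambda(\lambda)=\lambda\,|I(\lambda)|.$$

The expected number of the $u_i$ in a set is the integral over it of $\rho_++\rho_-$, and $M\le\rho_++\rho_-\le2M$. Since $\rho_+$ is nondecreasing and $\rho_-$ is nonincreasing, $I(\lambda)$ is an interval.

For a nonempty class, $x\mapsto\log\rho_\pm(\Phi(x))$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence $\log M(\Phi(x))$ is convex. Applying (F2) to $\phi(x)\mathbf 1\{\log M(\Phi(x))\le t\}$ shows that

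$$t\mapsto\log\Lambda(e^t)\ \text{ is concave where it is finite.} \tag{C.1}$$

The function $\Lambda$ is nondecreasing and right-continuous, and Markov's inequality gives $|I(\lambda)|\ge1-m/\lambda$. We may therefore define

$$\lambda_*=\min\{\lambda:\Lambda(\lambda)\ge L\},\qquad\text{and}\qquad\lambda_*\le2(m\vee L). \tag{C.2}$$

The first lemma locates the gap in terms of $\lambda_*$. The second hides order $\lambda_*/L$ nulls in the data.

**Lemma C.1.** *Let $T=e^{14}L\lambda_*$. With probability at least $1-2e^{-L}$, the gap meets $I(T)$.*

*Proof.* Put $\lambda_1=e^8\lambda_*$. Then $\Lambda(\lambda_1)\ge e^8L$, so we can write $\Lambda(\lambda_1)=Le^{8s}$ with $s\ge1$. Let $d=s/\lambda_1$.

*There is an empty interval of length $d$.* The interval $I(\lambda_1)$ contains $\lfloor Le^{8s}/s\rfloor$ consecutive cells of length $d$. Discard the first and the last. At least $Le^{8s}/(2s)$ cells remain, each at distance at least $d$ from $0$ and $1$.

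By (F5), each $u_i$ falls in a given remaining cell with probability at most $1/2$. These probabilities sum over $i$ to at most $2\lambda_1d=2s$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the cell is empty with probability at least $e^{-4s}$. By (F1), the probability that no cell is empty is at most

$$\exp\{-Le^{4s}/(2s)\}\le e^{-L}.$$

*No empty interval of length $d$ avoids $I(T)$.* Let $r_0=\lceil13+\log L\rceil$, so that $e^{r_0}\lambda_*\le T$. An empty interval of length $d$ that avoids $I(T)$ contains a cell of the grid of mesh $d/2$. The infimum of $M$ on that cell lies in $[e^r\lambda_*,e^{r+1}\lambda_*)$ for some integer $r\ge r_0$. Call this a cell of type $r$.

The function $t\mapsto\log\{\Lambda(e^t\lambda_*)/L\}$ is concave by (C.1). It is nonnegative at $0$ and equals $8s$ at $8$. Hence

$$\Lambda(e^t\lambda_*)\le Le^{ts}\qquad\text{for } t\ge8.$$

Every cell of type $r$ meets the interval $I(e^{r+1}\lambda_*)$. The number of such cells is therefore at most

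$$\frac{2|I(e^{r+1}\lambda_*)|}{d}+2\le2\Lambda(e^{r+1}\lambda_*)+2\le4Le^{(r+1)s}.$$

Each is empty with probability at most $\exp(-e^r\lambda_*d/2)=\exp(-se^{r-8}/2)$. For $r\ge13$ we have $r+1\le e^{r-8}/4$, and also $e^{r_0-8}/4\ge37L$. So the probability that some cell of type $r\ge r_0$ is empty is at most

$$\sum_{r\ge r_0}4L\exp(-e^{r-8}/4)\le8Le^{-37L}\le e^{-L}.$$

Outside the two exceptional events, the gap has length at least $d$ and must meet $I(T)$. ∎

**Lemma C.2.** *On an extension of the probability space there is an event $\mathcal G$, with $P(\mathcal G)\ge1-3e^{-L}$, such that for every $i$ and every Borel set $E\subseteq(0,1)$,*

$$\mathbb E\big[w_i(z)\,\mathbf 1(u_i\in E)\,\mathbf 1_{\mathcal G}\big]\le\frac{CqL^{3/2}\sqrt A}{\lambda_*}\ \sup_Eh_i.$$

*Here the supremum over the empty set is zero.*

*Proof.* **Step 1: splitting the uniform density.** Put $\kappa=\lambda_*/2$ and $k=\kappa/(8eL)$. Define

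$$\beta=\inf\{u:\rho_+(u)>\kappa\},\qquad\alpha=\beta\wedge\sup\{u:\rho_-(u)>\kappa\},\qquad p=\alpha\wedge(1-\beta),$$

with $\inf\emptyset=1$ and $\sup\emptyset=0$. Then $\rho_+>\kappa$ on $(\beta,1)$, and $\rho_->\kappa$ on $(0,\alpha)$. Also $(\alpha,\beta)\subseteq I(\kappa)$ and $\Lambda(\kappa)<L$, so

$$k(\beta-\alpha)<1. \tag{C.3}$$

We construct functions $\psi_\pm:(0,1)\to[0,1]$, with integrals $p_\pm$, such that

$$\psi_++\psi_-\le1,\qquad k(1-p_+-p_-)\le1,\qquad\rho_\pm\ge\kappa/e\ \text{ on }\{\psi_\pm>0\}. \tag{C.4}$$

*Case 1: $kp\le48AL$.* Take $\psi_+=\mathbf 1_{(\beta,1)}$ and $\psi_-=\mathbf 1_{(0,\alpha)}$. Then (C.4) holds, and $p_+\wedge p_-=p$.

*Case 2: $kp>48AL$.* Put $\omega=p/(6A)$ and $O=(\beta-\omega,\beta+\omega)$. Let $\psi_+$ equal $0$ to the left of $O$, $1/2$ on $O$, and $1$ to the right of $O$. Let $\psi_-=1-\psi_+$. Then $p_+=1-\beta$ and $p_-=\beta$.

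Since $k\omega>8L$, (C.3) gives $\beta-\alpha<\omega$. Thus $\alpha\in O$, and $p\le p_+\wedge p_-\le2p$. To verify (C.4), it remains to show that $\rho_\pm\ge\kappa/e$ on $O$.

We have $O\subseteq[p/2,1-p/2]$. By (F5), the interval $\Phi^{-1}(O)$ has length at most $2\sqrt{2\pi}\,\omega/p\le1/A$; here $\pi=3.14\ldots$ is the usual constant. Let

$$H(x)=\log\rho_+(\Phi(x)),\qquad x_0=\Phi^{-1}(\beta),\qquad t=\sqrt{2\log m}.$$

By continuity, $H(x_0)\ge\log\kappa\ge0$. The derivative $H'$ is a weighted average of nonnegative means, so $0\le H'(x_0)\le\lVert\mu\rVert_\infty$.

For a second bound on the derivative, note that (C.2) gives $k\le m$. Hence $p>1/m$ and $|x_0|\le t$. Since $h_i(\Phi(x))\le e^{x^2/2}$, convexity gives

$$H'(x_0)\le\frac{H(x_0+t)-H(x_0)}t\le\frac{\log m+2t^2}t\le4\sqrt{\log m}.$$

Thus $H'(x_0)\le A$. As $H$ lies above its tangent at $x_0$, we have $H\ge\log\kappa-1$ on $\Phi^{-1}(O)$. The reflected argument at $\alpha$ handles $\rho_-$, and (C.4) follows.

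**Step 2: marking a subsample.** For $i$ in class $\pm$, let $c_i$ be the infimum of $h_i$ over the interval $\{\psi_\pm>0\}$, or $0$ if that interval is empty. The densities in a class are monotone in the same direction. By (C.4), the $c_i$ in class $\pm$ therefore sum to at least $\kappa/e$ whenever $p_\pm>0$.

Given the data, mark each $i$ independently with probability $c_i\psi_\pm(u_i)/h_i(u_i)$. The pairs consisting of $u_i$ and its mark are independent across $i$. Index $i$ is marked with probability $c_ip_\pm$. Given that it is marked, $u_i$ has density $\psi_\pm/p_\pm$.

Put $n_\pm=\lfloor kp_\pm\rfloor$ and $n=n_++n_-$. By (C.4) we have $n\ge k-3$, and hence

$$n+1\ge k/3. \tag{C.5}$$

Let $\mathcal G$ be the event on which both of the following hold.

(a) Each class with $n_\pm\ge1$ has at least $n_\pm+1$ marked indices.

(b) In Case 2, among the first $n_+$ marked plus indices and the first $n_-$ marked minus indices, at least $k\omega/2$ have their value in $O$.

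The expected number of marks in class $\pm$ is at least $\kappa p_\pm/e=8Lkp_\pm$. If $n_\pm\ge1$, this is at least $8L$ and at least $2(n_\pm+1)$. By (F3), condition (a) fails with probability at most $2e^{-L}$.

In Case 2 we have $n_\pm\ge kp_\pm/2$. Given marks satisfying (a), the count in (b) is a sum of independent Bernoulli variables with mean

$$\omega\Big(\frac{n_+}{p_+}+\frac{n_-}{p_-}\Big)\ge k\omega>8L.$$

Another application of (F3) gives $P(\mathcal G)\ge1-3e^{-L}$.

**Step 3: comparison with independent nulls.** Fix $i$. Among the indices other than $i$, let $S_i$ consist of the first $n_+$ marked plus indices and the first $n_-$ marked minus indices. Let $\mathcal G_i$ be the event that these exist and, in Case 2, that

$$1+N_O\ge k\omega/2,\qquad\text{where } N_O=|\{j\in S_i:u_j\in O\}|.$$

Then $\mathcal G\subseteq\mathcal G_i$, and $\mathcal G_i$ involves neither $u_i$ nor the mark of $i$.

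Condition on the marks of all indices other than $i$, assuming that $S_i$ exists. Condition also on the values $u_j$ for $j\notin S_i\cup\{i\}$. The remaining variables are independent. The variable $u_i$ has density $h_i$, and those indexed by $S_i$ have densities $\psi_\pm/p_\pm$.

By equivariance, $w_i\mathbf 1_{\mathcal G_i}$ is a symmetric function of $(u_j)_{j\in S_i}$. We may therefore replace the joint density of these variables by its symmetrization $Q/D$, where

$$Q=\sum_{\substack{B\subseteq S_i\\|B|=n_+}}\ \prod_{j\in B}\psi_+(u_j)\prod_{j\in S_i\setminus B}\psi_-(u_j),\qquad D=\binom n{n_+}p_+^{n_+}p_-^{n_-},$$

with $0^0=1$. Direct calculation, followed by (F4) and (C.4), gives

$$D=e^{-k(1-p_+-p_-)}\,\frac{P\{\mathrm{Poi}(kp_+)=n_+\}\,P\{\mathrm{Poi}(kp_-)=n_-\}}{P\{\mathrm{Poi}(k)=n\}}\ \ge\ \frac c{\sqrt{1+k(p_+\wedge p_-)}}.$$

In Case 1 we have $Q\le\prod_j\{\psi_+(u_j)+\psi_-(u_j)\}\le1$, and so $Q/D\le C\sqrt{AL}$.

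In Case 2, $Q$ is the probability that independent Bernoulli variables with parameters $\psi_+(u_j)$ sum to $n_+$. Exactly $N_O$ of the parameters equal $1/2$, and the others are $0$ or $1$. By (F4), $Q\le(1+N_O)^{-1/2}$. On $\mathcal G_i$, it follows that

$$\frac QD\le C\sqrt{\frac{1+2kp}{k\omega/2}}\le C\sqrt A.$$

In both cases, the conditional expectation of $w_i\mathbf 1(u_i\in E)\mathbf 1_{\mathcal G_i}$ is at most

$$C\sqrt{AL}\ \Big(\sup_Eh_i\Big)\ \mathbb E_0[w_i].$$

Here $\mathbb E_0$ makes the $n+1$ variables indexed by $S_i\cup\{i\}$ independent uniforms, and keeps all other values fixed.

By equivariance, the $n+1$ corresponding weights $w_j$ have the same expectation under $\mathbb E_0$. Validity (1.2) and the bound (C.5) now give

$$\mathbb E_0[w_i]\le\frac q{n+1}\le\frac{3q}k=\frac{48eLq}{\lambda_*}.$$

Removing the conditioning proves the lemma. ∎

*Completion of the proof of Theorem 3.1.* Define

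$$E_i=\begin{cases}\{\rho_+\le T\}&\text{if }\mu_i>0,\\ \{\rho_-\le T\}&\text{if }\mu_i<0,\\ (0,1)&\text{if }\mu_i=0.\end{cases}$$

Suppose the gap contains a point $v\in I(T)$. If $\hat s_i=-1$, then $u_i<v$, so $\rho_+(u_i)\le T$. If $\hat s_i=1$, then likewise $\rho_-(u_i)\le T$. A sign error at $i$ therefore implies $u_i\in E_i$.

The positive means share the same interval $E_i$, and their densities are all increasing. Their values $\sup_{E_i}h_i$ thus sum to at most $T$. The same holds for the negative means. The number of zero means is at most $\inf M$, which is at most $\lambda_*\le T$. Hence $\sum_i\sup_{E_i}h_i\le3T$.

Using $\sum_iw_i\le1$ on the exceptional events of Lemmas C.1 and C.2, we conclude that

$$\mathrm{dFDR}\le5e^{-L}+\sum_i\mathbb E\big[w_i\mathbf 1(u_i\in E_i)\mathbf 1_{\mathcal G}\big]\le5e^{-L}+\frac{CqL^{3/2}\sqrt A}{\lambda_*}\cdot3T.$$

Since $T=e^{14}L\lambda_*$, this is (3.1). ∎

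## Appendix D. Proofs for Section 4

### D.1. Proof of Theorem 4.1.

If $m<2\times10^4$, then $\sqrt a<2$. Rejecting everything with probability $q$ is valid and has dFDR equal to $q$ at $\mu=0$, which suffices.

Assume $m\ge2\times10^4$. Put $W=[-1/a,1/a]$ and $\nu=m\,P\{N(a,1)\in W\}$. Integrating over $[0,1/a]$ only, we get

$$\nu\ge\frac{m\phi(a)}a\ge\phi(0)\sqrt{\frac m{\log m}}\ge16.$$

Let $\mathcal R=\{i:z_i\in W\}$ if

$$|\{i:z_i\in W\}|\ge\nu/2\qquad\text{and}\qquad\Big|\sum_j\operatorname{sgn}(z_j)\Big|\le5\sqrt\nu. \tag{D.1}$$

Otherwise let $\mathcal R=\emptyset$. This procedure is equivariant.

*Its FDR.* Suppose there are $n_0\ge1$ nulls, of which $Y$ fall in $W$. The false discovery proportion is at most $1\wedge(2Y/\nu)$, and $\mathbb EY\le n_0/a$.

Given all the absolute values, the signs of the nulls are independent fair coins. By (F4), the second condition in (D.1) has conditional probability at most $(5\sqrt\nu+1)/\sqrt{n_0}\le6\sqrt{\nu/n_0}$. Using $1\wedge y\le\sqrt y$, we get

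$$\mathrm{FDR}\le6\sqrt{\frac\nu{n_0}}\ \Big(1\wedge\frac{2n_0}{a\nu}\Big)\le\frac9{\sqrt a}.$$

*Its probability of rejecting.* For $\sigma\in\{-1,1\}^m$, let $P_\sigma$ denote the law with $\mu=a\sigma$. Put

$$\mathcal A_j=\Big\{\sigma:\Big|\sum_i\sigma_i\Big|\le j\Big\}.$$

Fix $\sigma\in\mathcal A_1$. The count in (D.1) is binomial with mean $\nu$. The sum of signs has mean at most $1$ in absolute value, and variance at most $4m\Phi(-a)\le4m\phi(a)/a\le4\nu$. By Chebyshev's inequality, each condition in (D.1) fails with probability at most $1/4$. Thus $P_\sigma(\mathcal R\ne\emptyset)\ge1/2$.

*Its sign errors.* For an arbitrary sign rule, put

$$e_i(\sigma)=\mathbb E_\sigma\left[\frac{\mathbf 1(i\in\mathcal R,\ \hat s_i\ne\sigma_i)}{1\vee|\mathcal R|}\right].$$

Let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. On $\{z_i\in W\}$, the likelihood ratio of $P_{\sigma^i}$ to $P_\sigma$ is $\exp(-2a\sigma_iz_i)\ge e^{-2}$. Any declared sign is wrong under one of these two laws, so

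$$e_i(\sigma)+e_i(\sigma^i)\ge e^{-2}\,\mathbb E_\sigma[w_i].$$

Both $\sigma\mapsto\sigma$ and $\sigma\mapsto\sigma^i$ inject $\mathcal A_1$ into $\mathcal A_3$. Therefore

$$\sum_{\sigma\in\mathcal A_3}\sum_ie_i(\sigma)\ge\frac{e^{-2}}2\sum_{\sigma\in\mathcal A_1}P_\sigma(\mathcal R\ne\emptyset)\ge\frac{e^{-2}}4|\mathcal A_1|.$$

Since $|\mathcal A_3|\le3|\mathcal A_1|$, some $\sigma$ has dFDR at least $e^{-2}/12$.

Finally, run this procedure with probability $\theta=1\wedge(q\sqrt a/9)$, and otherwise reject nothing. The result is $q$-valid and equivariant. Under any sign rule its worst-case dFDR is at least $\theta e^{-2}/12\ge10^{-3}(1\wedge q\sqrt a)$. ∎

### D.2. Proof of Corollary 4.2.

For the lower bound, apply Theorem 4.1 with $a\wedge\sqrt{\log m}$ in place of $a$. For the upper bound, use $A\le5(a\wedge\sqrt{\log m})$ and take $L=\log(e/x)$ in (3.1). ∎

### D.3. Proof of Proposition 4.3.

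Let $a=\sqrt{(\log m)/2}$, with $m$ large enough that $a>1$. Put $W=[-1/a,0)$ and $\nu=m\,P\{N(a,1)\in W\}$. Then

$$\nu\ge\frac{m\,\phi(a+1/a)}a\ge\frac{c\,m^{3/4}}a,\qquad\Phi(-a)\ge\frac{c\,m^{-1/4}}a.$$

Reject $\{i:z_i\in W\}$ if this set has at least $\nu/2$ members and $\min_jz_j>-a$. Otherwise reject nothing.

A null falls in $W$ with probability at most $1/a$. Also $ny^{n-1}\le1/(1-y)$ for $0<y<1$. With $n_0$ nulls, we therefore have

$$\mathrm{FDR}\le\frac2{a\nu}\,n_0\Phi(a)^{n_0-1}\le\frac2{a\nu\,\Phi(-a)}\le\frac{Ca}{\sqrt m}.$$

Now let every $\mu_i$ equal $a$. Since $\nu\to\infty$ and $m\Phi(-2a)\le\phi(0)/(2a)\to0$, the procedure makes rejections with probability tending to one. Every rejected z-value is negative, so every declared sign is wrong. ∎

### D.4. Proof of Proposition 4.4.

Put $b=\lfloor(\log m)^{1/3}/\log\log m\rfloor$ and $N=\lfloor m/b\rfloor$. Divide the first $Nb$ indices into $N$ ordered blocks of size $b$. Define $\tau$ by $\Phi(-\tau/\sqrt2)=1/N$. For large $m$ we have $\tau\ge\sqrt{\log m}$.

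Call a pair $j>j'$ in the same block *inverted* if $z_j-z_{j'}<-\tau$. Reject the first $Nb$ indices if no pair is inverted, and reject nothing otherwise.

Suppose $yN$ of these indices are null. One can form at least $(y-1)N/2$ disjoint pairs of nulls within blocks. These pairs are inverted independently, each with probability $1/N$. Hence

$$\mathrm{FDR}\le\frac yb\exp\Big\{-\frac{(y-1)\vee0}2\Big\}\le\frac2b,$$

which is at most $q$ for large $m$.

Let $\eta=b^{-3/2}$. Independently for each block, choose its means with equal probabilities to be either

$$(\eta,2\eta,\dots,b\eta)\qquad\text{or}\qquad(-b\eta,\dots,-2\eta,-\eta).$$

Set the remaining means to zero, so that $\lVert\mu\rVert_\infty\le1$. Under either choice, $\mu_j-\mu_{j'}\ge\eta$ for $j>j'$ in a block. Since $\Phi(-x-y)\le\Phi(-x)e^{-xy}$ for $x,y\ge0$, the probability of any inversion is at most

$$b^2e^{-\tau\eta/2}\le(\log m)\exp\{-(\log\log m)^{3/2}/2\}\longrightarrow0.$$

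The two candidate mean vectors for a block have opposite signs in every coordinate. Their Euclidean distance is $(b+1)\eta\sqrt b\le2$. The other blocks carry no information about the choice, so any guess of a sign is wrong with probability at least $\Phi(-1)$.

Extend the given sign rule arbitrarily to the event that nothing is rejected. Averaging over the random means gives

$$\mathrm{dFDR}\ge\Phi(-1)-o(1)\ge0.15$$

for large $m$. The same bound therefore holds for some fixed $\mu$. ∎

## References

Barber, R. F. and Candès, E. J. (2019). "A knockoff filter for high-dimensional selective inference." *The Annals of Statistics*, 47(5): 2504–2537.

Benjamini, Y. and Hochberg, Y. (1995). "Controlling the false discovery rate: a practical and powerful approach to multiple testing." *Journal of the Royal Statistical Society, Series B*, 57(1): 289–300.

Benjamini, Y. and Yekutieli, D. (2005). "False discovery rate–adjusted multiple confidence intervals for selected parameters." *Journal of the American Statistical Association*, 100(469): 71–81.

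Deheuvels, P. (1984). "Strong limit theorems for maximal spacings from a general univariate distribution." *The Annals of Probability*, 12(4): 1181–1193.

Diaconis, P. and Freedman, D. (1980). "Finite exchangeable sequences." *The Annals of Probability*, 8(4): 745–764.

Dubhashi, D. and Ranjan, D. (1998). "Balls and bins: a study in negative dependence." *Random Structures & Algorithms*, 13(2): 99–124.

Finner, H. (1999). "Stepwise multiple test procedures and control of directional errors." *The Annals of Statistics*, 27(1): 274–289.

Fithian, W. and Lei, L. (2022). "Conditional calibration for false discovery rate control under dependence." *The Annals of Statistics*, 50(6): 3091–3118.

Genovese, C. and Wasserman, L. (2004). "A stochastic process approach to false discovery control." *The Annals of Statistics*, 32(3): 1035–1061.

Han, Y. and Niles-Weed, J. (2024). "Approximate independence of permutation mixtures." arXiv:2408.09341.

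Heller, R. and Solari, A. (2024). "Simultaneous directional inference." *Journal of the Royal Statistical Society, Series B*, 86(3): 650–670.

Lei, L. and Fithian, W. (2018). "AdaPT: an interactive procedure for multiple testing with side information." *Journal of the Royal Statistical Society, Series B*, 80(4): 649–679.

Leung, D. (2022). "Z-value directional false discovery rate control with data masking." Preprint.

Leung, D. and Tran, N. (2024). "Adaptive procedures for directional false discovery rate control." *Electronic Journal of Statistics*, 18(1). arXiv:2201.05828.

Marandon, A., Lei, L., Mary, D., and Roquain, E. (2024). "Adaptive novelty detection with false discovery rate guarantee." *The Annals of Statistics*, 52(1): 157–183.

Prékopa, A. (1973). "On logarithmic concave measures and functions." *Acta Scientiarum Mathematicarum*, 34: 335–343.

Shaffer, J. P. (1980). "Control of directional errors with stagewise multiple test procedures." *The Annals of Statistics*, 8(6): 1342–1347.

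Stephens, M. (2017). "False discovery rates: a new deal." *Biostatistics*, 18(2): 275–294.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004). "Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach." *Journal of the Royal Statistical Society, Series B*, 66(1): 187–205.

Sun, W. and Cai, T. T. (2007). "Oracle and adaptive compound decision rules for false discovery rate control." *Journal of the American Statistical Association*, 102(479): 901–912.

Swanepoel, J. W. H. (1999). "The limiting behavior of a modified maximal symmetric 2s-spacing with applications." *The Annals of Statistics*, 27(1): 24–35.

Tukey, J. W. (1991). "The philosophy of multiple comparisons." *Statistical Science*, 6(1): 100–116.

Yang, C.-Y., Lei, L., Ho, N., and Fithian, W. (2021). "BONuS: multiple multivariate testing with a data-adaptive test statistic." arXiv:2106.15743.
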